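\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Using Information to Soften Competition:\\ The Efficient Frontier of Public Segmentation\\ in a Covered Duopoly}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
I characterize every division of surplus between consumers and firms that public market segmentation can support efficiently in a covered duopoly. Tastes are bounded and satisfy a shape condition that allows both horizontal and vertical differentiation. With symmetric unimodal tastes, industry profit ranges from the sum of minimax profits to $1/(1-\ln 2)\approx 3.26$ times the profit from personalized pricing. The upper end is the unique equilibrium outcome of a segmentation that pools marginal consumers with loyal ones. In such markets, no pure-strategy equilibrium of any public segmentation, efficient or not, gives higher industry profit or lower consumer surplus. Mixed strategies cannot raise the multiple above $6.74$. Private signals do strictly better than the public frontier, and across markets their multiple is unbounded.
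\end{abstract}

\section{Introduction}

\citet*{bbm15} (henceforth BBM) show that segmenting a monopolist's market can produce any outcome in a surplus triangle. The triangle's efficient edge runs from the outcome best for consumers to the outcome best for the firm. \citet{li} finds the consumers' end of this edge under competition: a public segmentation allocates efficiently and holds every firm to its minimax profit.

This paper finds the other end, and with it the whole edge, in the Hotelling model and its usual generalizations. For a monopolist this end is trivial, because full information extracts all surplus. For duopolists in a covered market, full information can be worse than none \citep{tv}. How much, then, can information about consumers be worth to competing firms?

Two difficulties arise. First, there is no evident target. The minimax profit bounds profits from below, but full extraction is out of reach when both products are valuable. Second, a high price needs two kinds of consumers. Nearly indifferent consumers deter price increases, and loyal consumers make price cuts unattractive. Both are in fixed supply, so raising the price in one segment limits what can be done in the others.

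The answer has a closed form. Let $A_i$ be firm $i$'s profit under fully personalized pricing, and suppose that exactly indifferent consumers have zero mass. In every efficient equilibrium of every public segmentation, pure or mixed, firm $i$ earns at most
\[
A_i+\frac{\ln 2}{1-\ln 2}\min\{A_1,A_2\}.
\]
Under a shape condition on tastes, one segmentation attains this bound for both firms at once. The condition holds whenever the taste difference is a constant plus symmetric unimodal noise. Every industry profit between Li's level and this one is then attained efficiently.

The construction reverses Li's logic. He reveals which firm a consumer favors, so the other firm has nothing to lose by cutting its price. I conceal the favorite and reveal noisy information about the \emph{strength} of the preference. Each such segment has just enough loyalty to make a price cut break even. The key step is to show that a symmetric unimodal market can be divided into these segments with nobody left over.

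In symmetric unimodal markets, the resulting profit is at least 62\% above that of any equal-price equilibrium of the unsegmented market. It is also the highest profit in any pure-strategy equilibrium of a public segmentation, including inefficient ones. Unlike at the consumers' end, however, private signals do strictly better. For inefficient mixed equilibria and for private signals I obtain bounds rather than exact maxima.

Section 2 works through two examples. Section 3 states and proves the results, and Section 4 concludes.

\paragraph{Related Literature:} The closest papers are \citet{li} and \citet{az}. Armstrong and Zhou design what \emph{consumers} know about their own tastes, while firms set uniform prices. The taste distribution inside each of my pooled segments is their bound on the distributions that sustain a given price. The constant $1/(1-\ln 2)$ and the price-cut argument behind it also come from their firm-optimal problem. Their designer replaces the taste distribution by a garbling of it. Mine cannot change anyone's willingness to pay and must write the true distribution as an exact mixture of segments with different prices. I show that this can be done, that the resulting equilibrium is unique in symmetric markets, and that the construction also gives the efficient frontier for asymmetric firms.

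\citet*{egkl} characterize when information lets firms extract all surplus. I study markets where it cannot. \citet*{bbm25} study when the consumer-optimal information is efficient. Firm-optimal public segmentations are known when the good is homogeneous and some consumers are captive \citep*{bbm20,csz}; see also \citet{av} and \citet{tekdir}. In the Hotelling model, \citet*{bdw} study a broker who sells partitions of the line into intervals. \citet{rz} compare full information with none in general oligopolies.

My bounds for mixed strategies and private signals use the uniform price cuts of \citet*{bbm21}, who derive a square-root bound on prices for a homogeneous good. I adapt that deviation to differentiated products. Without differentiation my bound gives zero profit, as in \citet*{xzz}.

\section{Two Examples}

In both examples costs are zero and every consumer buys one unit. A consumer's type $d$ is her value for firm 1's product less her value for firm 2's.

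\subsection{Hotelling Duopoly with Symmetric Firms}

Let $d$ be uniform on $[-1,1]$. Without information both firms charge $1$. With full information the favorite charges $|d|$ and its rival charges $0$, so industry profit is $1/2$. Li's segmentation lowers it to $1/4$.

Now place type $d$ in a special segment with probability $1/(2-|d|)^2$. The segment holds half of all consumers, and within it $|d|$ has distribution function $y/(2-y)$. Suppose both firms charge $2$ there. A firm that cuts its price by $y\le 1$ raises its share from $1/2$ to $1/(2-y)$, which leaves its profit unchanged. Deeper cuts and price increases lower its profit. So half of the market pays twice the uniform price.

Among the remaining consumers, $|d|$ has the decreasing density $2-2/(2-y)^2$. They therefore form a mixture of shorter Hotelling lines, and the same step applies to each line. Repeating it assigns every consumer to a segment. In every segment the mean of $|d|$ is $1-\ln 2$ times the price, which gives the last entry of Table \ref{tab}. All four outcomes are efficient.

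\begin{table}[h]
\centering
\begin{tabular}{cccc}
Consumer-optimal & Full information & No information & Repeated pooling\\ \hline
$1/4$ & $1/2$ & $1$ & $1/(2-2\ln 2)\approx 1.63$
\end{tabular}
\caption{Industry Profit in the Symmetric Hotelling Market}\label{tab}
\end{table}

\subsection{Hotelling Duopoly with a Stronger Firm}

Let $d$ be uniform on $[-1,2]$. Segment the consumers in $[-1,1]$ as above. The others all favor firm 1, and nobody who favors firm 2 is left to pool with them, so reveal their types. Firm 2 then earns about $0.54$ and firm 1 about $1.04$, against $1/6$ and $2/3$ under full information.

Firm 1's extra customers cannot be put to better use. I show below that if both firms sell in a segment and the allocation is efficient, they must charge the same price and have equal shares. The weaker firm's following thus limits the gain of both firms.

\section{Model and Results}

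I use the two-firm, covered-market version of Li's model. Firm $i$ has marginal cost $c_i$, and a unit mass of consumers have values $(v_1,v_2)$. Prices are measured net of cost, and a consumer's type is
\[
d\equiv (v_1-c_1)-(v_2-c_2)\in[-D,D].
\]
Prices lie in $[0,\bar p]$, where $\bar p>2D$ is finite and otherwise arbitrary. The market is \emph{covered}: net values exceed $\bar p$, so every consumer buys. She buys from firm 1 if $d>p_1-p_2$ and from firm 2 if $d<p_1-p_2$. Ties may be broken in any way. Her \emph{favorite} is firm 1 if $d>0$ and firm 2 if $d<0$.

A \emph{market} is a distribution $x$ of $d$, and $x_*$ is the original market. An \emph{information structure} is a joint distribution of $d$ and one signal per firm, with marginal $x_*$. Firms see their own signals and set prices simultaneously. Equilibrium means Bayes--Nash equilibrium, possibly in mixed strategies. In a \emph{public segmentation} both firms see the same signal. The conditional markets, or \emph{segments}, average to $x_*$, and an equilibrium is played in almost every segment.

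Write $\pi_i$ for firm $i$'s profit and $\Pi=\pi_1+\pi_2$. Let $W$ be the maximal total surplus. Let $L$ be the surplus lost to misallocation, that is, the expectation of $|d|$ on the event that the consumer does not buy from her favorite. Consumer surplus is $W-\Pi-L$. An equilibrium is \emph{efficient} if $L=0$.

With $z^+=\max\{z,0\}$, define
\[
A_1(x)\equiv\E_x[d^+],\qquad A_2(x)\equiv\E_x[(-d)^+],\qquad A(x)\equiv \E_x|d|.
\]
I omit the argument when $x=x_*$. These are the profits from personalized pricing, where the favorite charges $|d|$ and its rival charges $0$. The minimax profits are
\[
\pi_1^*\equiv\max_{p\ge0} p\,x_*(d\ge p),\qquad \pi_2^*\equiv\max_{p\ge0} p\,x_*(d\le -p),\qquad \Pi^*\equiv\pi_1^*+\pi_2^*.
\]
Firm $i$ earns at least $\pi_i^*$ in any equilibrium. Its rival's price is nonnegative, so any price below $p$ sells to everyone who favors $i$ by at least $p$. Proposition 1 of \citet{li} provides a public segmentation with an efficient pure-strategy equilibrium in which each firm earns exactly $\pi_i^*$. This is the only outside result that I use.

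Call a market \emph{symmetric unimodal} if it has an even density that is nonincreasing on $(0,\infty)$. The main result needs less.

\begin{assumption}\label{ass}
The market $x_*$ has a density $f$. After relabeling the firms if necessary, $f(-y)$ is nonincreasing in $y>0$, and $f(y)\ge f(-y)$ for all $y>0$.
\end{assumption}

This holds if $d=\delta+\varepsilon$, where $\delta$ is any quality or cost advantage and $\varepsilon$ is symmetric unimodal. Define
\[
\gamma\equiv\frac{\ln 2}{1-\ln 2},\qquad \bar\pi_i\equiv A_i+\gamma\min\{A_1,A_2\},\qquad \bar\Pi\equiv\bar\pi_1+\bar\pi_2 .
\]

\begin{proposition}\label{main}
Suppose $x_*(d=0)=0$.
\begin{enumerate}
\item[(a)] In every efficient equilibrium of every public segmentation, $\pi_i^*\le\pi_i\le\bar\pi_i$ for both firms.
\item[(b)] Under Assumption \ref{ass}, some public segmentation has an efficient pure-strategy equilibrium with profits $(\bar\pi_1,\bar\pi_2)$. The pairs of industry profit and consumer surplus that public segmentations support efficiently are exactly $\{(\Pi,W-\Pi):\Pi^*\le\Pi\le\bar\Pi\}$.
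\item[(c)] If $x_*$ is symmetric unimodal, then $\bar\Pi=A/(1-\ln 2)$, and it is attained by a public segmentation in which every segment has a unique pricing equilibrium.
\end{enumerate}
\end{proposition}

\begin{proof}
I build the segmentation, solve its segments, and then prove the upper bound.

\paragraph{Step One: Building the Segmentation.}

\begin{definition}
The \emph{balanced market} $e_p$ is the market, symmetric about zero, in which $|d|$ has distribution function $y/(p-y)$ on $[0,p/2]$.
\end{definition}

In $e_p$ the density of $|d|$ is $p/(p-y)^2$, and
\begin{equation}\label{mean}
A(e_p)=\int_0^{p/2}\Big(1-\frac{y}{p-y}\Big)dy=(1-\ln 2)\,p .
\end{equation}

\begin{lemma}\label{mix}
Every symmetric unimodal market on $[-D,D]$ is a mixture of balanced markets $e_p$ with $0<p\le 2D$.
\end{lemma}

\begin{proof}
Let $u_m$ be the uniform market on $[-m,m]$. Take the market's density $f$ to be right-continuous on $(0,\infty)$, and define a measure $\nu$ by $\nu((y,D])=f(y)$. The market equals $\int u_m\,2m\,\nu(dm)$, which is Khintchine's representation. By scaling, it suffices to decompose $u_1$.

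Let $g(m)=4m/(2-m)^3$ on $[0,1]$. For $y\in[0,1]$,
\[
1=\frac12\cdot\frac{2}{(2-y)^2}+\frac12\int_y^1\frac{g(m)}{m}\,dm .
\]
Integrating over $y$ shows that $g$ is a probability density. Read as an identity between densities of $|d|$, the display says
\begin{equation}\label{peel}
u_1=\tfrac12\,e_2+\tfrac12\int_0^1u_m\,g(m)\,dm .
\end{equation}
Let $Y_1,Y_2,\dots$ be independent with density $g$, and put $M_0=1$ and $M_n=Y_1\cdots Y_n$. Applying scaled copies of \eqref{peel} repeatedly gives
\[
u_1=\sum_{n=0}^{N-1}2^{-n-1}\,\E[e_{2M_n}]+2^{-N}\,\E[u_{M_N}] .
\]
The last term has mass $2^{-N}$. Letting $N\to\infty$ proves the lemma.
\end{proof}

Under Assumption \ref{ass}, split $x_*$ into a \emph{core} with density $f(-|d|)$ and a \emph{remainder} with density $f(d)-f(-d)$ on $d>0$. If the core has positive mass, it is symmetric unimodal once normalized. Divide it into balanced markets by Lemma \ref{mix}. In the remainder, reveal $d$.

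\paragraph{Step Two: Equilibrium in Each Segment.}

\begin{lemma}\label{unique}
For $0<p\le 2D$, the unique equilibrium of $e_p$ has both firms charging $p$.
\end{lemma}

\begin{proof}
A firm whose price exceeds its rival's by $z$ has demand
\[
Q(z)=\frac{p}{2(p+z)}\ \text{ on }[-p/2,0],\qquad Q(z)=1-\frac{p}{2(p-z)}\ \text{ on }[0,p/2],
\]
with $Q=1$ below this range and $Q=0$ above it. Against the price $p$, every price in $[p/2,p]$ earns $p/2$, and lower prices earn less. The price $p+z$ earns $p/2-z^2/(p-z)$ for $0<z\le p/2$ and nothing for larger $z$. So $(p,p)$ is an equilibrium.

Take any equilibrium. Profits are positive, since the price $p/4$ sells at least $Q(p/4)>0$. Because $Q$ is Lipschitz and piecewise smooth, every price in a firm's support is optimal, and one-sided derivatives of profit can be taken under the expectation.

Against a rival price $r\le t$, with $z=t-r$, the left derivative of $tQ(t-r)$ in $t$ is $0$ if $z>p/2$. Otherwise it is
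\begin{equation}\label{left}
Q(z)-\frac{tp}{2(p-z)^2}\le\frac12-\frac{t}{2p},
\end{equation}
with strict inequality when $z>0$. Let $t$ be the highest price in either support. Positive profit requires $z<p/2$ with positive probability. If $t>p$, then \eqref{left} makes a small cut profitable. Hence all prices are at most $p$.

Now let $t$ be the lowest price in either support, say firm 1's, and suppose $t<p$. Against $r\in[t,p]$, the right derivative of $tQ(t-r)$ is $1$ if $t-r<-p/2$. Otherwise it is $p(p-r)/[2(p+t-r)^2]$. It is positive unless $r=p$, so firm 2 must charge $p$ for sure. Firm 1's prices then lie in $[p/2,p]$ and are below $p$ with positive probability. By \eqref{left} applied to firm 2 at the price $p$, firm 2 gains from a small cut. This is a contradiction.
\end{proof}

Prices are equal in each balanced market, so the allocation there is efficient. By \eqref{mean}, industry profit in it is $A(e_p)/(1-\ln 2)$. The integral of $|d|$ over the core is $2A_2$. Hence each firm earns $A_2/(1-\ln 2)=(1+\gamma)A_2$ from the core.

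In the remainder, it is an equilibrium for firm 1 to charge $d$, firm 2 to charge $0$, and the consumer to buy from firm 1. This adds $A_1-A_2\ge0$ to firm 1's profit. Total profits are $(\bar\pi_1,\bar\pi_2)$. If $x_*$ is symmetric unimodal the remainder is empty, which proves (c).

\paragraph{Step Three: No Efficient Equilibrium Earns More.}

\begin{lemma}\label{bound}
If $x(d=0)=0$, every efficient equilibrium of market $x$ satisfies
\[
\pi_i\le A_i(x)+\gamma\min\{A_1(x),A_2(x)\},\qquad i=1,2.
\]
\end{lemma}

\begin{proof}
Let $q_i$ be the share of consumers who favor firm $i$. Suppose first that $q_2=0$; the case $q_1=0$ is symmetric. Firm 2 earns nothing. If $p_1>d$ had positive probability, a small positive price would give firm 2 a profit. So $p_1\le d$ almost surely, and $\pi_1\le A_1(x)$.

Now suppose $q_1,q_2>0$. By efficiency, firm $i$ sells exactly $q_i$ at almost every price that it uses. These prices earn the same profit, so firm $i$ does not randomize. If the two prices differed, the cheaper firm could match the dearer one and keep everyone who favors it. So both charge the same price $p$.

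We have $p>0$, because a small positive price sells to a positive mass. Also $p\le 2D<\bar p$. Indeed, a firm with $q_i\le1/2$ could take the whole market at any price below $p-D$, so $p-D\le p/2$.

Firm 2 does not gain by cutting to $p-y$, and firm 1 does not gain by raising to $p+y$. Therefore
\begin{equation}\label{band}
x(0<d\le y)\le\frac{q_2\,y}{p-y}\quad(0<y<p),\qquad x(0<d\le y)\ge\frac{q_1\,y}{p+y}\quad(0<y<\bar p-p).
\end{equation}
The first inequality is obtained for $x(0<d<y)$ and extends by taking limits from the right. Letting $y\to0$ gives $q_1\le q_2$. By symmetry, $q_1=q_2=1/2$. The first inequality now yields
\[
A_1(x)=\int_0^\infty x(d>y)\,dy\ge\frac12\int_0^{p/2}\Big(1-\frac{y}{p-y}\Big)dy=(1-\ln 2)\frac p2 ,
\]
and likewise for $A_2(x)$. So $\pi_i=p/2\le(1+\gamma)\min\{A_1(x),A_2(x)\}$, which implies the claim.
\end{proof}

Almost every segment of a public segmentation has no atom at zero. Each $A_i(x)$ is linear in $x$, so their minimum is concave. Averaging Lemma \ref{bound} over segments proves (a). To complete (b), divide consumers at random into two publicly labeled groups. Apply Li's segmentation to one and that of Step One to the other. Varying the group sizes gives every $\Pi\in[\Pi^*,\bar\Pi]$.
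\end{proof}

The second result allows misallocation. For pure strategies it shows that, in symmetric unimodal markets, the efficient frontier already spans all attainable profits and all attainable consumer surpluses.

\begin{proposition}\label{pure}
For any market $x_*$, every pure-strategy equilibrium of every public segmentation satisfies
\begin{equation}\label{ineq}
(1-\ln 2)\,\Pi+L\le A .
\end{equation}
If $x_*$ is symmetric unimodal, then across these equilibria industry profit ranges exactly over $[\Pi^*,\bar\Pi]$, and consumer surplus ranges exactly over $[W-\bar\Pi,\,W-\Pi^*]$. Moreover, if both firms charge $p$ in an equilibrium of this market without segmentation, then $\bar\Pi\ge p/(2-2\ln 2)\ge1.62\,p$.
\end{proposition}

\begin{proof}
It suffices to prove \eqref{ineq} in one segment $x$. Label the firms so that $p_2=p$ and $p_1=p+\Delta$ with $\Delta\ge0$, and let $q_1$ be firm 1's sales. For $0<y\le p/2$, neither firm gains by charging $p-y$. Hence
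\[
x(d\le -y)\ge1-\frac{\pi_1}{p-y},\qquad x(d\ge\Delta+y)\ge1-\frac{\pi_2}{p-y}.
\]
Integrate over $y\in(0,p/2]$ and add:
\[
\E_x[(-d)^+]+\E_x[(d-\Delta)^+]\ge p-\Pi\ln 2 .
\]
This is trivially true if $p=0$. Firm 1's customers have $d\ge\Delta$ and include everyone with $d>\Delta$. They contribute $\E_x[(d-\Delta)^+]+q_1\Delta$ to $A(x)$. Firm 2's customers contribute $\E_x[(-d)^+]+L$. Since $\Pi=p+q_1\Delta$, inequality \eqref{ineq} follows.

In a symmetric unimodal market, \eqref{ineq} gives $\Pi^*\le\Pi\le\Pi+L\le\bar\Pi$. The equilibria constructed for Proposition \ref{main} are pure and attain every value in this range with $L=0$.

For the last claim let $p>0$. The first inequality in \eqref{band}, with $q_2=1/2$, gives $f(0+)\le1/(2p)$. The density of $|d|$ is then at most $1/p$, so $A\ge p/2$.
\end{proof}

Inequality \eqref{ineq} can fail for mixed strategies, and Proposition \ref{main}(a) can fail with an atom at zero. One example shows both. Put unnormalized masses $196$, $81$, $196$ on $d=-s,0,s$, where $s=25/15979$, and let $\bar p=1/196$. Let each firm draw its price from $[1/277,1/196]$ with $\Pr(p_i\ge t)=(1/t-196)/81$. This interval is shorter than $s$, so the allocation is efficient and every price in it earns $1$. A lower price $t$, with $z=t+s$ in the interval, earns
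\[
\frac{221-15979z-196s/z}{81}\le\frac{221-2\sqrt{196\cdot25}}{81}=1 .
\]
Where $z$ is outside the interval, profit from a lower price is increasing in $t$, so these prices also earn at most $1$. This is therefore an equilibrium, and $\Pi/A=15979/4900\approx3.261$, just above $1/(1-\ln 2)\approx3.259$.

The third result bounds profit in all equilibria, with no assumption on the shape of tastes.

\begin{proposition}\label{all}
For any market $x_*$:
\begin{enumerate}
\item[(a)] every equilibrium of every public segmentation has $\Pi\le 6.74\,A$;
\item[(b)] every equilibrium of every information structure has $\Pi\le4\int_0^\infty\sqrt{x_*(|d|>y)}\,dy$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix any information structure and equilibrium. Let $X$ be the price that the consumer pays, so $\Pi=\E X$. Let $w=|d|$ if she buys from her favorite and $w=0$ otherwise.

Suppose a firm replaces its price $p_i$ by $\min\{p_i,t\}$. It keeps its customers and loses $(X-t)^+$ on each. It gains $t$ from each of the rival's customers with $X-w>t$: its original price to such a consumer was at least $X-w$, and at $t$ she strictly prefers to switch. Adding the two firms' incentive constraints gives
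\[
t\Pr(X-w>t)\le\E(X-t)^+ .
\]
Integrating over $t>a$, for any $a>0$, gives $\E[\max\{a,X-w\}^2-a^2]\le\E[((X-a)^+)^2]$. Also $2a(X-a)^+=\max\{a,X\}^2-a^2-((X-a)^+)^2$. Together these imply
\begin{equation}\label{cut}
a\,\E(X-a)^+\le\E\int_{\max\{a,X-w\}}^{\max\{a,X\}}t\,dt\le\E\int_{(X-w)^+}^{X}t\,dt .
\end{equation}

(a) Work within one segment $x$, where $d$, $p_1$ and $p_2$ are independent. Let $S_i(t)=\Pr(p_i\ge t)$ and $\kappa_i=\sup_t tS_i(t)$. Fix $d>0$. The last integral in \eqref{cut} vanishes unless firm 1 sells, which requires $p_2\ge p_1-d$. It then equals $\frac12\min\{p_1,d\}^2+d(p_1-d)^+$. Its expectation given $d$ is thus at most
\[
\int_0^d tS_1(t)\,dt+d\,\E\big[(p_1-d)^+S_2(p_1-d)\big]\le d(\kappa_1+\kappa_2).
\]
The case $d<0$ is symmetric. If $\Pi>0$, taking $a=\Pi/2$ in \eqref{cut} gives $\Pi^2/4\le(\kappa_1+\kappa_2)A(x)$.

Next take $t>0$ with $S_2(t)>0$. By charging $t-y$, firm 1 sells whenever $p_2\ge t$ and $d>-y$. So $x(d\le-y)\ge1-\pi_1/[S_2(t)(t-y)]$. Integrating over $0<y<t/2$ and multiplying by $2S_2(t)$ gives $tS_2(t)\le2A_2(x)+2\pi_1\ln 2$. With the symmetric bound,
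\[
\kappa_1+\kappa_2\le2A(x)+2\Pi\ln 2 .
\]
Hence $\Pi^2\le8A(x)\,(A(x)+\Pi\ln 2)$, and so
\[
\Pi\le\Big(4\ln 2+\sqrt{16(\ln 2)^2+8}\Big)A(x)\le6.74\,A(x).
\]
Averaging over segments proves (a).

(b) Let $K^2=\sup_{a>0}a\,\E(X-a)^+$, which is finite because prices are bounded. For any event $B$ and any $a>0$, we have $\E[X\mathbf 1_B]\le a\Pr(B)+K^2/a$. Minimizing over $a$ gives $\E[X\mathbf 1_B]\le2K\sqrt{\Pr(B)}$. In particular $\Pi\le2K$. By \eqref{cut},
\[
K^2\le\E[X|d|]=\int_0^\infty\E[X\mathbf 1_{|d|>y}]\,dy\le2K\int_0^\infty\sqrt{x_*(|d|>y)}\,dy ,
\]
and (b) follows.
\end{proof}

Li shows that private signals add nothing at the consumers' end of the frontier. The last result shows that they do add something at the firms' end, and that no bound like Proposition \ref{all}(a) holds for them.

\begin{proposition}\label{private}
\begin{enumerate}
\item[(a)] If Assumption \ref{ass} holds and $A_1,A_2>0$, some information structure has an efficient equilibrium with $\pi_i>\bar\pi_i$ for both firms.
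\item[(b)] For every $C$, there are a symmetric unimodal market, an information structure and an efficient equilibrium with $\Pi>CA$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The core has positive mass and is a mixture of uniform markets. By scaling, it suffices to improve on $u_1$ in a way that treats the firms symmetrically. Start from \eqref{peel}. For $m\in[2/7,9/28]$, put $p=7m/3\in[2/3,3/4]$. Let $b_p$ be $e_p$ conditioned on $|d|\le m$, an event of probability $3/4$.

Under $b_p$ the density of $|d|$ is increasing on $[0,m]$ with maximum $7/(4m)$. So $u_m=\frac47b_p+\frac37x'$ with $x'$ symmetric unimodal. Segment each $x'$, and every other $u_m$, publicly as in Lemma \ref{mix}. Since $A(b_p)<(1-\ln 2)p$, profit strictly rises if everyone in $b_p$ pays $p$ to her favorite.

For a consumer in $b_p$, send her favorite a new message, ``charge $p$.'' With probability $3/4$, independently of $d$, send the other firm the same message. Otherwise send it the message of the segment $e_2$ in \eqref{peel}, at which it charges $2$. If the firms obey, the consumer pays $p$ to her favorite.

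Consider a firm told to charge $p$, and normalize the mass of consumers who favor it to one. Obeying earns $p$. The price $p-y$ sells at most $1+y/(p-y)$ and earns at most $p$. For $y\le m$, the price $p+y$ sells $1-y/(p-y)$ and earns at most $p$. Higher prices sell at most $1/4$, and nothing above $2+m$. They earn at most $(2+m)/4<2/3\le p$.

Now consider a firm that receives the message of $e_2$. That segment has mass $1/2$ and gives the firm profit $1/2$. The added consumers have mass at most $1/8$, and they buy from it only at prices of at most $3/4$. Such prices earn at most $\frac34(\frac12+\frac18)<\frac12$. Payoffs from other prices are unchanged, so charging $2$ remains optimal.

(b) The construction uses a Pareto price distribution, as in \citet*{bbm21}. Fix $\epsilon\in(0,1)$ and $H>1$. Each firm is equally likely to be the favorite. The favorite is told to charge a price $p$ drawn from the unnormalized measure $\mu$ with density $p^{-3}$ on $[1,H)$ and an atom $H^{-2}$ at $H$. Note that $\int_{[t,H]}r\,\mu(dr)=1/t$ for $t\in[1,H]$.

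If $p=H$, and with probability $\epsilon$ if $p<H$, set $|d|=p$ and tell the rival to charge $0$. Otherwise set $|d|=\epsilon p$ and tell the rival to charge $r\in[p,H]$, drawn from the probability measure $p\,r\,\mu(dr)$. Then $\Pr(r\ge z)\le p/z$ for all $z>0$. Each firm sees only its own recommendation, and ties go to the favorite. If the firms obey, the allocation is efficient.

A firm told $0$ sells nothing at a positive price. A firm told $H$ sells nothing at a higher price. A firm told $p\in[1,H)$ that charges $t>p$ earns, per consumer who favors it, at most
\[
(1-\epsilon)\,t\min\Big\{1,\frac{p}{t-\epsilon p}\Big\}\le(1-\epsilon^2)p<p .
\]
A firm told $r$ that charges $t<r$ attracts a rival's customer only if she pays some $p\in[t,r]$. Per consumer who favors the firm, the mass of these is at most $r\int_t^r p^{-2}dp=r/t-1$. So the cut earns at most $r$, and obedience is an equilibrium.

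Before normalization, $\Pi=1$ and $A\le2\epsilon+1/H$. Thus $\Pi/A$ can be made arbitrarily large. Finally, multiply tastes and prices by an independent, publicly announced factor that is uniform on $(0,1)$. This preserves the equilibrium and the ratio $\Pi/A$. It turns the market into a mixture of the markets $u_m$, which is symmetric unimodal.
\end{proof}

\section{Conclusion}

In a covered duopoly satisfying Assumption \ref{ass}, the efficient outcomes of public segmentation form a line segment with explicit endpoints. Revealing the consumer's favorite, as Li does, leads to the endpoint at which both firms earn their minimax profits. Concealing the favorite and sorting consumers noisily by loyalty leads to the other. There each firm earns its personalized-pricing profit plus about $2.26$ times that of the weaker firm. Because both endpoints are efficient, an efficient allocation says little about whether consumer data is being used for consumers or against them.

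Three questions remain open: the exact maximum over inefficient mixed equilibria, the exact maximum with private signals, and the frontier with more firms or partial coverage.

\end{document}
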